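# Phase Advantage of General Connections in the Synthesis of Reciprocal $N$-Port Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connections of $n$-port networks are known to preserve phase bounds. This study measures how much phase is saved by using general connections instead of series or parallel ones. We consider the reciprocal real-rational $n$-ports whose phases lie in $[-\theta,\theta]$, $\theta<\pi/2$, at all frequencies. Each is to be assembled exactly from ideal transformers and finitely many one-ports of arbitrary order. If the one-ports are all placed in series, or all in parallel, the phase bound they need in the worst case lies between $n\theta/(1+2(n-1)\theta/\pi)$ and $n\theta$. Under general connections, it is within absolute constant factors of $\min\{1,\sqrt n\,\theta\}$. General connections therefore save a factor of order $\sqrt n$ when $\theta\le 1/n$. We further show that, under any connection, the worst-case distance of the element phases from $\pm\pi/2$ is $O(1/(n\theta^2))$. Finally, for $\theta$ below a constant multiple of $n^{-1/2}$, we obtain the sharp order $\sqrt{n/k}\,\theta$ for subnetworks with at most $k$ ports.

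## I. Introduction

Large electrical and mechanical networks are usually assembled from small components joined at their ports. It is then useful to know which properties pass from the components to the whole, and which networks can be reached from components of a given kind. For passivity both answers are classical. Connections of passive networks are passive, and every reciprocal passive rational $n$-port can be built from resistors, inductors, capacitors, and ideal transformers [3].

The matrix phases of [4] refine passivity. Chen, Chen, Chen, and Qiu [1] proved that if all subnetworks have phases in a common sector, then so does the connected network. This holds for series, parallel, hybrid, and cascade connections, and for every confluence in the sense of [2]. They motivate this generality by the advantages of complex connections in synthesis problems, such as those found in [5]. Their phase bound, however, is the same for every connection. This raises a question: *measured in phase, what do general connections gain over series and parallel ones?*

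We prescribe an $n$-port with phases in $[-\theta,\theta]$ and ask how nearly resistive its one-port elements can be. For small $\theta$, the worst-case answer is asymptotically $n\theta$ under series or parallel connections, and is of order $\sqrt n\,\theta$ under general connections. Both orders are sharp, and neither depends on the degree of the prescribed network. The main step is a cascade synthesis that attains the order $\sqrt n\,\theta$.

The closest earlier result that we know concerns a single frequency. Zhang, Ringh, and Qiu [6] decompose a phase-bounded matrix into rank-one matrices with the same phase bounds, even under a chordal sparsity constraint. Thus at one frequency the series connection is already optimal, and the effects found here come from realizing all frequencies at once. Schur complements of positive linear pencils, which describe connections of one-ports, were studied by Bessmertnyĭ [7].

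Several of our tools come from other areas. The factor $\sqrt n$ is familiar from the matrix cube problem [8], [9]. Our lower bound for general connections uses lacunary series with matrix coefficients, the device by which Pisier [10] separated the scalar and matrix von Neumann inequalities. Our upper bound uses analytic cutoffs adapted to a weight, in the spirit of Bourgain [11].

The paper is organized as follows. Sections II and III introduce phases, networks, and connections. Section IV treats series and parallel connections, and Section V treats general connections. Section VI extends the result to multiport subnetworks. Section VII gives an illustration, and Section VIII concludes. The proofs are collected in the appendices.

Throughout, $j=\sqrt{-1}$, real and imaginary parts are taken entrywise, and $\|\cdot\|$ is the operator norm. For a complex vector $x$, we write $|x|$ for its length and $x^2$ for $x^\top x$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change from line to line.

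## II. Preliminaries: Phases of a Complex Symmetric Matrix

Let $Z=Z^\top\in\mathbb C^{n\times n}$ with $\operatorname{Re}Z>0$. Diagonalizing $\operatorname{Re}Z$ and $\operatorname{Im}Z$ simultaneously gives the sectorial decomposition

$$Z=T^\top e^{j\Phi}T,\qquad \Phi=\operatorname{diag}(\phi_1,\dots,\phi_n),\tag{1}$$

with $T$ real and nonsingular and $\pi/2>\phi_1\ge\dots\ge\phi_n>-\pi/2$. The $\phi_a$ are the phases of $Z$ [4]. We put $\phi(Z)=\max_a|\phi_a|$.

For $0<\theta<\pi/2$, the condition $\phi(Z)\le\theta$ is equivalent to $|\arg x^*Zx|\le\theta$ for all $x\ne0$, and also to

$$-\tan\theta\,\operatorname{Re}Z\le\operatorname{Im}Z\le\tan\theta\,\operatorname{Re}Z.\tag{2}$$

It is preserved by sums, inversion, and congruence, and it holds whenever $\|Z-I\|\le\sin\theta$.

## III. $N$-Port Networks and Their Connections

### A. Phase-Bounded Networks

We use the variable $\zeta=(1-s)/(1+s)$. The right half-plane becomes the unit disc $\mathbb D$, and the frequency axis, including infinity, becomes the circle $\mathbb T$. Measure on $\mathbb T$ is normalized to one.

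Let $\mathscr Z_n(\theta)$ be the set of symmetric real-rational $n\times n$ Z-matrices that have no pole in $\overline{\mathbb D}$ and satisfy $\operatorname{Re}Z>0$ and $\phi(Z)\le\theta$ on $\mathbb T$. These are the stable, reciprocal, frequency-wise sectorial members of the class $\mathscr Z[-\theta,\theta]$ of [1]. By (2) and the Poisson formula, the same inequalities hold in $\mathbb D$.

### B. Connections

Let $D=\operatorname{diag}(Z_1,\dots,Z_N)$ collect the Z-matrices of reciprocal subnetworks, with $\operatorname{Re}D>0$. As in [1], [2], a *general connection* produces the Schur complement

$$Z=(ADA^\top)/_{22},\qquad A=\begin{bmatrix}A_1\\A_2\end{bmatrix},\tag{3}$$

where the constant real matrix $A$ describes the wires and ideal transformers. We may assume that $A_2$ has full row rank.

Equivalently, $x^\top Zx$ is the stationary value over $y$ of the quadratic form of $D$ at the current vector $A_1^\top x+A_2^\top y$. Stationary values can be taken successively, so a connection of connections is a connection.

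The internal currents are $Jx$, where $J=A_1^\top-A_2^\top(A_2DA_2^\top)^{-1}A_2DA_1^\top$. Since $A_2DJ=0$, we have the Tellegen identities

$$Z=J^\top DJ=J^*DJ,\qquad Z'=J^\top D'J.\tag{4}$$

The identity $Z=J^*DJ$ gives the phase preservation of [1] in this setting.

For one-ports $z_\nu$ coupled to the $n$ ports by real transformer ratios, the *series* and *parallel* connections are, respectively,

$$Z=\sum_\nu z_\nu a_\nu a_\nu^\top\qquad\text{and}\qquad Z^{-1}=\sum_\nu z_\nu^{-1}a_\nu a_\nu^\top,\qquad a_\nu\in\mathbb R^n.\tag{5}$$

### C. Element Phase

**Definition III.1.** The *element phase* $\Theta(Z)$ of $Z\in\mathscr Z_n(\theta)$ is the infimum of those $\gamma<\pi/2$ for which $Z$ is a general connection of finitely many one-ports in $\mathscr Z_1(\gamma)$. It is $\pi/2$ if there is no such $\gamma$. We put

$$\Theta_n(\theta)=\sup_{Z\in\mathscr Z_n(\theta)}\Theta(Z).$$

The quantities $\Theta_n^{\rm ser}(\theta)$ and $\Theta_n^{\rm par}(\theta)$ are defined in the same way using only the respective connection in (5).

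The realization must be exact, but the number and the orders of the one-ports are unrestricted. Phase preservation gives $\Theta_n(\theta)\ge\theta$.

## IV. Series and Parallel Connections

We begin with a single frequency, where there is no loss of phase.

**Proposition IV.1** (cf. [6]). *A constant symmetric matrix with $\operatorname{Re}Z>0$ and $\phi(Z)\le\theta$ is a series connection of $n$ scalars with phases in $[-\theta,\theta]$.*

This is (1), with the rows of $T$ as transformer ratios. For a network, $T$ varies with frequency while the transformers cannot. The resulting cost is as follows.

**Theorem IV.1.** *For all $n\ge1$ and $0<\theta<\pi/2$,*

$$\frac{n\theta}{1+2(n-1)\theta/\pi}\le\Theta_n^{\rm ser}(\theta)=\Theta_n^{\rm par}(\theta)\le n\theta.\tag{6}$$

*In particular, $\Theta_n^{\rm ser}(\theta)/\theta\to n$ as $\theta\to0$.*

The proof is given in Appendix A. The lower bound comes from a counting argument, reminiscent of Sullivan's shadow lemma [12]. A network with small phases can still be very ill-conditioned at some frequencies. There, only the elements whose vectors $a_\nu$ point almost exactly in the dominant direction can be large. Many such directions must be served, and an element of small phase cannot be large on a set of frequencies without also being appreciable at $\zeta=0$.

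## V. General Connections

General connections escape this counting argument. The following is our main result.

**Theorem V.1.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $0<\theta<\pi/2$,*

$$\Theta_n(\theta)\le C\sqrt n\,\theta.$$

The proof is given in Appendices B and C. The bound has content when $\sqrt n\,\theta$ is small, and the realization is then a cascade of $2n$-port sections with quadratic forms

$$\lambda^{-1}(y-Bx)^2+\lambda x^2.\tag{7}$$

Here $x$ and $y$ are the two groups of port currents, $B(\zeta)$ is a matrix, and $\lambda(\zeta)$ is a scalar. For small $\lambda$, the section imitates a transformer with the frequency-dependent ratio $B$. Its phases do not depend on $\operatorname{Re}B$, so it can produce large changes of magnitude at little cost in phase.

The loss $\lambda$ must dominate $\operatorname{Im}B$, must be small wherever the load is ill-conditioned, and must itself have small phase. A fixed-point argument divides the frequency axis among the sections so that these three requirements hold together.

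No connection improves on the order $\sqrt n$.

**Theorem V.2.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $0<\theta<\pi/2$,*

$$\sec\Theta_n(\theta)-1\ge c\,n\theta^2,\tag{8}$$

*where $\sec(\pi/2)=\infty$.*

The proof is given in Appendix D. Combining the three theorems answers the question of Section I.

**Corollary V.1.** *For all $n\ge1$ and $0<\theta<\pi/2$,*

$$c\min\{1,\sqrt n\,\theta\}\le\Theta_n(\theta)\le C\min\{1,\sqrt n\,\theta\}.\tag{9}$$

*If $\theta\le1/n$, then $c\sqrt n\le\Theta_n^{\rm ser}(\theta)/\Theta_n(\theta)\le C\sqrt n$.*

**Remark V.1.** The tangent of the phase of a one-port is its quality factor. For large $n\theta^2$, (8) says that some networks in $\mathscr Z_n(\theta)$ require an element whose quality factor reaches $c\,n\theta^2$. We do not prove that a quality factor of this order suffices.

**Remark V.2.** Theorem IV.1 concerns the two forms in (5). It makes no claim about nested alternations of series and parallel connections.

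## VI. Extensions: Multiport Subnetworks

Define $\Theta_{n,k}(\theta)$ as in Definition III.1, but allow subnetworks from $\mathscr Z_r(\gamma)$ for all $r\le k$. For small $\theta$, the order of the cost depends only on the ratio of the two sizes.

**Theorem VI.1.** *There are absolute constants $c_0,c,C>0$ such that, for $1\le k\le n$ and $0<\theta\le c_0/\sqrt n$,*

$$c\sqrt{n/k}\;\theta\le\Theta_{n,k}(\theta)\le C\sqrt{n/k}\;\theta.$$

The upper bound is proved in Appendix C and the lower bound in Appendix D. The theorem quantifies the conservatism of the scalable criterion in [1]. In the stated range, even the best realization by $k$-ports can yield a phase certificate that is too large by a factor of order $\sqrt{n/k}$, and never by more.

## VII. Illustrative Example

The bounds (6) are explicit. For two-ports with phases within $\pm10^\circ$, the worst-case element phase of a series realization lies between $18^\circ$ and $20^\circ$. For $100$-ports with phases within $\pm1^\circ$, it is at least $100^\circ/(1+99/90)\approx47.6^\circ$.

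Next let $\theta=n^{-3/4}$. Then (6) and (9) give

$$\Theta_n^{\rm ser}(\theta)=\Theta_n^{\rm par}(\theta)\ge\frac\pi2-Cn^{-1/4},\qquad \Theta_n(\theta)\le Cn^{-1/4}.$$

For large $n$ there are therefore almost resistive $n$-ports for which every series or parallel realization contains an element that is almost purely reactive at some frequency. The same networks have general realizations in which every element is almost resistive at every frequency.

## VIII. Conclusion

All connections preserve phase bounds, but they differ in the element phases they require. For reciprocal $n$-ports with a small symmetric phase bound $\theta$, series and parallel synthesis cost asymptotically $n\theta$ in the worst case. General connections reduce the cost to the sharp order $\sqrt n\,\theta$. The best constants in (9), the sharpness of (8) for large $n\theta^2$, and the cost of nested series–parallel synthesis remain open.

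## Appendix A

The proofs pass through nonrational networks. Call $F$ *conjugate symmetric* if $F(\bar\zeta)=\overline{F(\zeta)}$. On $\mathbb T$, its real part is then even in the angle and its imaginary part is odd. Let $\mathscr A_n(\gamma)$ be the set of symmetric, conjugate symmetric, analytic $n\times n$ functions on $\mathbb D$ with $\operatorname{Re}Z>0$ and $\phi(Z)\le\gamma$.

**Lemma 1.** *Let $Z\in\mathscr Z_n(\theta)$, $\eta>0$, and $0<\gamma<\gamma'<\pi/2$. Suppose that $Z-\eta I$ is a locally uniform limit in $\mathbb D$ of connections of networks in $\mathscr A_r(\gamma)$, $r\le k$. Then $Z$ is exactly a connection of finitely many networks in $\mathscr Z_r(\gamma')$, $r\le k$. If the approximants are series connections of one-ports, so is this realization.*

*Proof.* Choose $\rho<1$ so that $Z(\rho\zeta)$ is uniformly close to $Z(\zeta)$ on $\overline{\mathbb D}$. Choose an approximant that is accurate on $|\zeta|\le\rho$, and replace each of its subnetworks $Z_\nu$ by a long Taylor polynomial of $Z_\nu(\rho\zeta)$. This gives a connection $Z_0$ of networks in the classes $\mathscr Z_r(\gamma')$, with the rational error $E=Z-\eta I-Z_0$ as small as desired on $\overline{\mathbb D}$.

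With $\delta=\eta/(4n)$ and the standard basis $e_a$,

$$\eta I+E=\sum_{a<b}\sum_\pm\Big(\delta\pm\frac{E_{ab}}2\Big)(e_a\pm e_b)(e_a\pm e_b)^\top+\sum_a\big(\eta-2(n-1)\delta+E_{aa}\big)e_ae_a^\top .$$

For small $E$, all the coefficients belong to $\mathscr Z_1(\gamma')$. Connect this network in series with $Z_0$. ∎

If $Z\in\mathscr Z_n(\theta)$ and $\theta'>\theta$, then $Z-\eta I\in\mathscr Z_n(\theta')$ for small $\eta$. Our upper bounds are continuous in $\theta$, so Lemma 1 reduces each of them to locally uniform approximation.

**Lemma 2.** *If $n\theta<\pi/2$, every $Z\in\mathscr A_n(\theta)$ is a locally uniform limit of series connections of one-ports in $\mathscr A_1(n\theta)$.*

*Proof.* Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbb R^n$. For real $Z>0$, computing the covariance of a Gaussian vector in polar coordinates gives

$$Z=\int f_v(Z)\,vv^\top d\sigma(v),\qquad f_v(Z)=n(\det Z)^{-1/2}(v^\top Z^{-1}v)^{-(n+2)/2}.$$

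The constant $n$ is found by taking $Z=I$. The identity extends analytically to the convex set of symmetric matrices with $\operatorname{Re}Z>0$.

On that set, (1) gives $\arg\det Z=\sum_a\phi_a$ and $-\arg(v^\top Z^{-1}v)\in[\phi_n,\phi_1]$. Hence

$$\arg f_v(Z)\le\frac{n+1}2\phi_1-\frac12\sum_{a\ge2}\phi_a\le n\theta,$$

and similarly $\arg f_v(Z)\ge-n\theta$. Substitute $Z=Z(\zeta)$ and take Riemann sums. ∎

*Proof of Theorem IV.1.* Inversion is a bijection of each class $\mathscr Z_n(\theta)$, which gives the equality in (6). The upper bound follows from Lemmas 1 and 2 if $n\theta<\pi/2$, and is trivial otherwise.

For the lower bound, we may assume $n\ge2$ and fix $\gamma$ with $\Theta_n^{\rm ser}(\theta)<\gamma<\pi/2$. Also fix $0<\alpha<2\theta/\pi$ and $1<p<\pi/(2\gamma)$. In this proof, constants may depend on all these parameters, but not on the large number $\Lambda$ introduced next.

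*Step 1: A test network.* The function

$$\Big(\frac{1+(1-\delta)\zeta}{1-(1-\delta)\zeta}\Big)^{\alpha}$$

has modulus at least $(2\delta)^{-\alpha}$ on the arc $|\arg\zeta|\le\delta$. Set $(2\delta)^{-\alpha}=2\Lambda$ and take a long Taylor polynomial $z$. Then $z(0)=1$, and $z$ has positive real part and $|\arg z|<\theta$ on $\overline{\mathbb D}$. Moreover, $|z|\ge\Lambda$ on an arc of measure at least $c\Lambda^{-1/\alpha}$.

Put $\rho^2=8n/(\Lambda^2\cos\theta)$. Choose $L\ge c\Lambda^{n-1}$ real unit vectors $u_l$ for which the sets

$$U_l=\{v\in\mathbb R^n:|v|=1,\ 1-(v^\top u_l)^2\le\rho^2\}$$

are disjoint. Let $P$ be a continuous even function on $\mathbb T$ whose values are real rank-one orthogonal projections, with $P=u_lu_l^\top$ on a pair of arcs of total measure $1/(2L)$ for each $l$.

Approximate $P$ uniformly by a cosine polynomial $\tilde P$ with real symmetric coefficients. For $d>\deg\tilde P$, define

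$$Z(\zeta)=I+\big(z(\zeta^d)-1\big)\tilde P(\zeta)+\big(z(\zeta^d)^{-1}-1\big)\big(I-\tilde P(\zeta)\big).$$

This function is real-rational, has no pole in $\overline{\mathbb D}$, and satisfies $Z(0)=I$. On $\mathbb T$, it is as close as desired, uniformly in $d$, to

$$z(\zeta^d)P+z(\zeta^d)^{-1}(I-P).$$

We can therefore make the error at most $1/\Lambda$ and ensure that $Z\in\mathscr Z_n(\theta)$.

For large $d$, each set $E_l=\{P=u_lu_l^\top,\ |z(\zeta^d)|\ge\Lambda\}$ has measure at least $c\Lambda^{-1/\alpha}/L$. On $E_l$, for large $\Lambda$,

$$\operatorname{tr}\operatorname{Re}Z\ge\tfrac12\Lambda\cos\theta,\qquad \operatorname{tr}\big((I-u_lu_l^\top)\operatorname{Re}Z\big)\le2n/\Lambda.\tag{10}$$

*Step 2: Counting.* Write $Z=\sum_\nu z_\nu a_\nu a_\nu^\top$ with $|a_\nu|=1$ and $z_\nu\in\mathscr Z_1(\gamma)$, and let $g_l=\sum_{a_\nu\in U_l}z_\nu$. On $E_l$, the second inequality in (10) gives

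$$\sum_{a_\nu\notin U_l}\operatorname{Re}z_\nu\le\frac{2n}{\Lambda\rho^2}=\tfrac14\Lambda\cos\theta.$$

The first inequality then gives $|g_l|\ge\frac14\Lambda\cos\theta$ on $E_l$. Since $|\arg g_l|\le\gamma$,

$$g_l(0)^p=\int_{\mathbb T}\operatorname{Re}g_l^p\ge\cos(p\gamma)\int_{\mathbb T}|g_l|^p\ge c\Lambda^{p-1/\alpha}/L.$$

Summing over $l$ yields

$$n=\operatorname{tr}Z(0)\ge\sum_lg_l(0)\ge c\Lambda^{1-1/(\alpha p)}L^{1-1/p}\ge c\Lambda^{\,n-(n-1+1/\alpha)/p}.$$

Letting $\Lambda\to\infty$ gives $np\le n-1+1/\alpha$. Now let $p\to\pi/(2\gamma)$, $\alpha\to2\theta/\pi$, and $\gamma\to\Theta_n^{\rm ser}(\theta)$. ∎

## Appendix B

This appendix constructs the factorization behind the cascade. Let $\mathcal H$ be the conjugation operator on $\mathbb T$, so that $v+j\mathcal Hv$ is analytic. Let $\mathcal M$ be the Hardy–Littlewood maximal operator, and let $\|\cdot\|_{(p)}$ be the Schatten $p$-norm. We use three known facts.

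**(F1)** A smooth positive definite matrix function on $\mathbb T$ equals $G^*G$, where $G^{\pm1}$ are analytic in $\mathbb D$ and smooth on $\overline{\mathbb D}$. The factor is unique under the normalization $G(0)>0$ [13].

**(F2)** The operator $\mathcal M$ is bounded on $L^2$. For every nonzero $g\in L^1$, $\|\log\mathcal Mg\|_{\rm BMO}\le C$ [14]. Every real $f\in{\rm BMO}$ equals a constant plus $a+\mathcal Hb$, with $a,b$ real and $\|a\|_\infty+\|b\|_\infty\le C\|f\|_{\rm BMO}$ [15, Ch. VI].

**(F3)** If $p\ge2$ is a power of two, then $\mathcal H$ has norm at most $2p$ for the norm $(\int\|v\|_{(p)}^p)^{1/p}$, regardless of the matrix size (cf. [16]).

For completeness, (F3) follows from Cotlar's identity $(\mathcal Hv)^2=v^2+\mathcal H(v\,\mathcal Hv+(\mathcal Hv)v)$, valid for Hermitian matrix functions $v$ of mean zero. The best constants on such functions satisfy $c_2=1$ and $c_{2p}\le2c_p+1$, so $c_p\le p-1$. Removing the mean costs a factor of two, and the Hermitian dilation covers general matrices.

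**Lemma 3.** *Let $Z\in\mathscr Z_n(\theta)$ with $Z(0)=I$. Then $Z=G^\top G$, where $G^{\pm1}$ are analytic in $\mathbb D$, smooth on $\overline{\mathbb D}$, and conjugate symmetric, and $G(0)=I$. On $\mathbb T$,*

$$G=(I+jX)\operatorname{Re}G,$$

*where $X$ is smooth, odd, real, and symmetric, with $\|X\|\le\tan(\theta/2)\le\theta$.*

*Proof.* At each point of $\mathbb T$, take the decomposition (1) and put $W=T^\top T$. With $R=\operatorname{Re}Z$ and $S=\operatorname{Im}Z$,

$$W=R^{1/2}\big(I+(R^{-1/2}SR^{-1/2})^2\big)^{1/2}R^{1/2}.$$

Thus $W$ is smooth, real, even, and positive definite. Let $G$ be its factor from (F1), which is conjugate symmetric by uniqueness.

On $\mathbb T$ we have $G=UT$ with $U$ unitary, so $G^{-\top}ZG^{-1}=U^{-\top}e^{j\Phi}U^{-1}$ is unitary. This function and its inverse are both analytic, so it is constant. Its value $G(0)^{-2}$ is positive definite and unitary, and hence equals $I$.

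It follows that $Z=G^\top G$ and $U^\top U=e^{j\Phi}$. The matrix $O=Ue^{-j\Phi/2}$ is unitary and satisfies $O^\top O=I$, so it is real. Therefore $G=Oe^{j\Phi/2}T$, and

$$X=\operatorname{Im}G\,(\operatorname{Re}G)^{-1}=O\tan(\Phi/2)O^\top$$

has the stated properties. ∎

For $\theta\le1$, define the norm

$$\|A\|_\theta=\|\operatorname{Re}A\|+\theta^{-1}\|\operatorname{Im}A\|.$$

It is submultiplicative and invariant under transposition.

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Let $\theta\le c_1/\log(2n)$, $Z\in\mathscr Z_n(\theta)$, and $Z(0)=I$. Then there are conjugate symmetric matrix functions $K_0,\dots,K_M$ with $K_i^{\pm1}\in H^\infty$, and conjugate symmetric scalars $\ell_1,\dots,\ell_M\in H^\infty$, such that:*

1. *$Z=K_0^\top K_0$ and $K_M=I$;*
2. *$\operatorname{Re}\ell_i>0$ and $|\arg\ell_i|\le C\theta$ in $\mathbb D$;*
3. *$\|\operatorname{Im}(K_i^{-1}K_{i-1})\|\le C\theta\operatorname{Re}\ell_i$ a.e. on $\mathbb T$;*
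4. *$\sum_{i=1}^M\|\ell_i\|_\theta\big(\|K_{i-1}^{-1}\|_\theta^2+\|K_i\|_\theta^2\big)\le C$ a.e. on $\mathbb T$.*

*Proof.* Take $G$ and $X$ from Lemma 3. Let $p$ be a power of two with $c_2/\theta\le p<2c_2/\theta$, where the small absolute constant $c_2$ is fixed in Step 1. By then choosing $c_1$ small, we ensure that $n^{1/p}\le2$ and that $p$ exceeds any required absolute constant.

*Step 1: A fixed point.* Consider sequences $u=(u_i^+,u_i^-)_{i\ge0}$ of real $n\times n$ matrix functions on $\mathbb T$. Put

$$|u|=\Big(\sum_{i,\pm}2^{pi}\|u_i^\pm\|_{(p)}^p\Big)^{1/p},\qquad m_u=\Big(\mathcal M\big[(2+|u|)^{p/2}\big]\Big)^{2/p}.$$

Let $\mathcal B$ be the Banach space with norm $\|u\|_{\mathcal B}=\||u|\|_{L^p}$. We have $m_u\ge2+|u|$ a.e. Minkowski's inequality gives $|m_u-m_v|\le(\mathcal M[|u-v|^{p/2}])^{2/p}$, so by (F2),

$$\|m_u-m_v\|_{L^p}\le C\|u-v\|_{\mathcal B}.\tag{11}$$

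Let $\psi(t)$ equal $0$ for $t\le1$, $t-1$ for $1\le t\le2$, and $1$ for $t\ge2$. Define

$$\Psi(u)_i^\pm=\psi(2^{-i}m_u)(I+u_i^\pm).$$

We claim that, a.e.,

$$|\Psi(u)-\Psi(v)|\le|u-v|+8|m_u-m_v|.\tag{12}$$

At a given point, assume by symmetry that $m_u\le m_v$. Then

$$\Psi(v)_i^\pm-\Psi(u)_i^\pm=\psi(2^{-i}m_v)(v_i^\pm-u_i^\pm)+\big[\psi(2^{-i}m_v)-\psi(2^{-i}m_u)\big](I+u_i^\pm).$$

The bracket is nonnegative and vanishes unless $m_u<2^{i+1}$. In that case $\|u_i^\pm\|_{(p)}\le2^{-i}m_u<2$, so $\|I+u_i^\pm\|_{(p)}\le4$. Since $\sum_{i\ge0}2^i\psi(2^{-i}m)=m-1$ for $m\ge1$, (12) follows.

The sequence $\Psi(0)$ has nonzero entries only at $i=0$, so $\Psi$ maps $\mathcal B$ into itself. By (11), (12), and (F3), the right-hand side of

$$u_i^\pm=\mp\mathcal H\big(X\,\Psi(u)_i^\pm\big)\tag{13}$$

is Lipschitz on $\mathcal B$ with constant $Cp\theta$. Fix $c_2$ so that this constant is at most $1/2$. Then (13) has a unique solution $u$. It is even, because $X$ is odd and the map preserves the closed subspace of even sequences. Write $m=m_u$.

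*Step 2: The solution is bounded.* Let $\tau_t$ denote rotation by $t$. The sequence $\tau_tu$ solves (13) with $\tau_tX$ in place of $X$. The contraction estimate and the smoothness of $X$ give

$$\|u-\tau_tu\|_{\mathcal B}\le4p\,\|X-\tau_tX\|_\infty\|\Psi(u)\|_{\mathcal B}=O(|t|).$$

Thus the scalar function $|u|$ belongs to $W^{1,p}(\mathbb T)\subset L^\infty(\mathbb T)$, and $m$ is bounded. Choose $M\ge1$ with $m\le2^M$.

*Step 3: The factors.* Put

$$t_i=2^{-i}m,\qquad X_i=\psi(t_i)X,\qquad K_i^\pm=(I\pm jX_i)(I+u_i^\pm).$$

With the odd function $V=\pm X_i(I+u_i^\pm)$, equation (13) reads $K_i^\pm=I+j(V+j\mathcal HV)$. Hence $K_i^\pm$ belongs to $H^\infty$, is conjugate symmetric, and equals $I$ at $0$.

The analytic function $(K_i^-)^\top K_i^+$ has the real boundary values $(I+u_i^-)^\top(I+X_i^2)(I+u_i^+)$, so it is identically $I$. Set $K_i=K_i^+$. Then $K_i^{-1}=(K_i^-)^\top$, and $\|u_i^\pm\|\le t_i$ gives

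$$\|K_i\|_\theta,\ \|K_i^{-1}\|_\theta\le2(1+t_i).\tag{14}$$

Since $X_M=0$, we have $K_M=I$. Since $m\ge2$, we have $X_0=X$. Both $u_0^+$ and $\operatorname{Re}G-I$ then solve $v=-\mathcal H(X(I+v))$, whose solution in $L^2$ is unique because $\|X\|_\infty<1$. Thus $K_0=G$, which proves (1).

Furthermore,

$$\operatorname{Im}(K_i^{-1}K_{i-1})=(I+u_i^-)^\top(X_{i-1}-X_i)(I+u_{i-1}^+).\tag{15}$$

This vanishes unless $1/2<t_i<2$, and in that case its norm is at most $15\theta$.

*Step 4: The losses.* By (F2), $\log m=\kappa+a+\mathcal Hb$ with $\kappa$ constant and $\|a\|_\infty+\|b\|_\infty\le C/p$. Since $m$ is even, we may take $a$ even and $b$ odd. The function

$$\chi=\exp(\kappa+\mathcal Hb-jb)$$

is then conjugate symmetric and belongs to $H^\infty$. It satisfies $m/2\le|\chi|\le2m$ on $\mathbb T$ and $|\arg\chi|\le C/p$ in $\mathbb D$. Define

$$\ell_i=\frac{2^{-i}\chi}{(1+2^{-i}\chi)^4}.$$

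Then $|\arg\ell_i|\le5|\arg\chi|\le\min\{1,C\theta\}$, which proves (2).

On $\mathbb T$, both $\operatorname{Re}\ell_i$ and $\|\ell_i\|_\theta$ are within absolute factors of $t_i/(1+t_i)^4$. Property (3) now follows from (15). Property (4) follows from (14), because the $t_i$ form a geometric sequence of ratio $1/2$ and hence $\sum_it_i/(1+t_i)^2\le C$. ∎

## Appendix C

We first record a decomposition of matrix cube type (cf. [8], [9]).

**Lemma 5.** *For $1\le r\le n$, there are finitely many real $n\times r$ matrices $U_\nu,V_\nu$ with $\sum_\nu U_\nu U_\nu^\top=\sum_\nu V_\nu V_\nu^\top=I$ such that every real $n\times n$ matrix $Y$ can be written as*

$$Y=\sum_\nu U_\nu\,Y_\nu\,V_\nu^\top,\qquad\|Y_\nu\|\le C\sqrt{n/r}\,\|Y\|.$$

*The real matrices $Y_\nu$ can be chosen as odd Borel functions of $Y$.*

*Proof.* Let $U,V$ be independent $n\times r$ matrices with independent, equally likely entries $\pm r^{-1/2}$. Then $\mathbb EUU^\top=\mathbb EVV^\top=I$. Let $(U_\nu,V_\nu)$ run over the outcomes of $(U,V)$, each multiplied by the square root of its probability.

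The compact convex set $\{\sum_\nu U_\nu Y_\nu V_\nu^\top:\|Y_\nu\|\le1\}$ has support function $S\mapsto\mathbb E\|U^\top SV\|_{(1)}$. It therefore suffices to bound this below by $c\sqrt{r/n}\,\|S\|_{(1)}$. Choose an orthogonal $O$ with $\operatorname{tr}(O^\top S)=\|S\|_{(1)}$. Then

$$\|S\|_{(1)}=\mathbb E\operatorname{tr}\big((U^\top OV)^\top U^\top SV\big)\le\big(\mathbb E\|U^\top OV\|^2\big)^{1/2}\big(\mathbb E\|U^\top SV\|_{(1)}^2\big)^{1/2}.$$

Kahane's inequality states that the $L^2$ norm of a Rademacher sum in any normed space is at most $C$ times its $L^1$ norm [17, Ch. 4]. Applied first in $U$ and then in $V$, it bounds the last factor by $C\,\mathbb E\|U^\top SV\|_{(1)}$.

For the first factor, write $OV=QR$, where $Q$ is an $n\times r$ isometry and $\|R\|=\|V\|$. The standard net bound for subgaussian matrices [18, Sec. 4.4] gives $\mathbb E\|V\|^2\le Cn/r$ and, for fixed $Q$, $\mathbb E\|U^\top Q\|^2\le C$. Thus the first factor is at most $C\sqrt{n/r}$.

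Finally, the admissible family $(Y_\nu)$ of least Euclidean norm is an odd Borel function of $Y$. ∎

**Lemma 6.** *Let the $n\times n$ matrix $B$ and the scalar $\lambda$ be conjugate symmetric $H^\infty$ functions. Assume that $\operatorname{Re}\lambda>0$ and $|\arg\lambda|\le\alpha$ in $\mathbb D$, and that $\|\operatorname{Im}B\|\le\alpha\operatorname{Re}\lambda$ a.e. on $\mathbb T$. If $1\le r\le n$ and $\sqrt{n/r}\,\alpha\le c$, then the section (7) is a connection of finitely many networks in $\mathscr A_{2r}(C\sqrt{n/r}\,\alpha)$.*

*Proof.* Apply Lemma 5 to $Y=\operatorname{Im}B$ at each point of $\mathbb T$. The resulting functions $Y_\nu$ are bounded and odd. Let $F_\nu$ be a conjugate symmetric analytic function whose imaginary part is the Poisson integral of $Y_\nu$.

The difference $B-\sum_\nu U_\nu F_\nu V_\nu^\top$ has zero imaginary part, so it is a real constant. By Lemma 5, it can be absorbed by adding real constants to the $F_\nu$. Thus, in $\mathbb D$,

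$$B=\sum_\nu U_\nu F_\nu V_\nu^\top,\qquad\|\operatorname{Im}F_\nu\|\le\beta\operatorname{Re}\lambda,\qquad\beta=C\sqrt{n/r}\,\alpha.$$

Consider the $2r$-port with quadratic form $\lambda^{-1}(p-F_\nu q)^2+\lambda q^2$. At a fixed point of $\mathbb D$, make the real change of variables

$$\tilde p=|\lambda|^{-1/2}(p-\operatorname{Re}F_\nu\,q),\qquad\tilde q=|\lambda|^{1/2}q.$$

The form becomes $e^{-j\arg\lambda}(\tilde p-jb\tilde q)^2+e^{j\arg\lambda}\tilde q^2$, where $b=\operatorname{Im}F_\nu/|\lambda|$. Its matrix is within $\alpha+\beta+\beta^2$ of the identity. Hence this network has the claimed phase bound, with no condition on $\operatorname{Re}F_\nu$.

Connect these networks by the constant real relations $q_\nu=V_\nu^\top x$ and $\sum_\nu U_\nu p_\nu=y$. We have $\sum_\nu q_\nu^2=x^2$. The stationary point of the total form is given by $p_\nu-F_\nu q_\nu=U_\nu^\top(y-Bx)$, and its value is (7). ∎

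*Proof of Theorem V.1 and of the upper bound in Theorem VI.1.* Theorem V.1 is trivial unless $\sqrt n\,\theta$ is below a small absolute constant, so we assume this. Then Lemma 4 applies. A constant real congruence is itself a connection, so we may also assume $Z(0)=I$.

*Step 1: The sections.* Put $B_i=K_i^{-1}K_{i-1}$ and $\lambda_i=\varepsilon\ell_i$, and define the symmetric functions

$$S_i=\lambda_iK_{i-1}^{-\top}K_{i-1}^{-1},\qquad T_i=\lambda_iK_iK_i^\top.$$

By Lemma 4(4), a small absolute constant $\varepsilon>0$ ensures that

$$\sum_{i=1}^M\big(\|S_i\|_\theta+\|T_i\|_\theta\big)\le\frac1{32}\tag{16}$$

a.e. on $\mathbb T$. By convexity and the Poisson formula, (16) also holds in $\mathbb D$. By Lemma 4(2) and (3), each pair $(B_i,\lambda_i)$ satisfies the hypotheses of Lemma 6 with $\alpha=C\theta$.

*Step 2: Exact cascade subtraction.* Terminating the section (7) in a load $L$ adds $y^\top Ly$ to its form. Taking the stationary value in $y$ gives the Z-matrix

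$$\lambda I+B^\top(L^{-1}+\lambda I)^{-1}B.\tag{17}$$

Define $P_0=I$ and, recursively,

$$Q_i=P_{i-1}-S_i,\qquad P_i=Q_i(I-T_iQ_i)^{-1}.$$

If $\|P_{i-1}-I\|_\theta\le1/4$, then $Q_i$ is invertible and $\|Q_i\|_\theta\le2$. The Neumann series then gives

$$\|P_i-Q_i\|_\theta=\|Q_iT_iQ_i(I-T_iQ_i)^{-1}\|_\theta\le8\|T_i\|_\theta.$$

By induction and (16), $\|P_i-I\|_\theta\le1/4$ in $\mathbb D$ for every $i$. Each $P_i$ is analytic and conjugate symmetric. It is also symmetric, since $P_i^{-1}+T_i=Q_i^{-1}$.

Let $L_i=K_i^\top P_iK_i$. Then $L_i^{-1}+\lambda_iI=K_i^{-1}Q_i^{-1}K_i^{-\top}$, and consequently

$$\lambda_iI+B_i^\top(L_i^{-1}+\lambda_iI)^{-1}B_i=K_{i-1}^\top(S_i+Q_i)K_{i-1}=L_{i-1}.$$

By (17), $Z=L_0$ is exactly the cascade of the $M$ sections, terminated in $L_M=P_M$.

*Step 3: The last load.* Define $B=\frac12\big(I+2(P_M-I)\big)^{1/2}$ by the binomial series. It is symmetric and satisfies $\|B\|_\theta\le1$, so $\|\operatorname{Im}B\|\le\theta$. Moreover,

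$$P_M=2B^\top B+\tfrac12I.$$

Thus $P_M$ is the section (7) with $\lambda=1/2$ and with the ports $y$ left open, that is, $y=0$. Lemma 6 applies with $\alpha=2\theta$.

*Step 4: The elements.* We have shown that, for each $1\le r\le n$, $Z$ is a connection of finitely many networks in $\mathscr A_{2r}(C\sqrt{n/r}\,\theta)$.

For $k\ge2$, take $r=\lfloor k/2\rfloor$. For $k=1$, take $r=1$ and approximate each two-port by Lemma 2, which only doubles the phase bound. The map (3) is continuous in $D$ on $\operatorname{Re}D>0$, so the resulting connections converge to $Z$ locally uniformly. In both cases, the reduction following Lemma 1 gives exact rational realizations. ∎

## Appendix D

*Proof of Theorem V.2.* We may fix $\gamma$ with $\Theta_n(\theta)<\gamma<\pi/2$.

*Step 1: A test network.* Let $\Gamma_1,\dots,\Gamma_L$ be all the symmetric $n\times n$ matrices with entries $\pm n^{-1/2}$, and extend the list periodically. Then $\operatorname{tr}\Gamma_l^2=n$ and

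$$\frac1L\sum_{l=1}^L|w^\top\Gamma_lw|^2\le\frac2n|w|^4,\qquad w\in\mathbb C^n.\tag{18}$$

For a multiple $m$ of $L$, let

$$F(\zeta)=m^{-1/2}\sum_{l=1}^m\zeta^{3^l}\Gamma_l,\qquad\langle E,F\rangle=\int_{\mathbb T}\operatorname{tr}(EF^*).$$

Thus $\langle F,F\rangle=n$.

For a real unit vector $v$, we have $v^\top\operatorname{Re}F(e^{jt})v=\sum_lc_l\cos(3^lt)$ with $\sum_lc_l^2\le2/n$. The inequality $e^{x\cos t}\le\cosh x+\sinh x\cos t$ and the Riesz product formula give

$$\int_{\mathbb T}\exp(x\,v^\top\operatorname{Re}F\,v)\le\prod_l\cosh(xc_l)\le e^{x^2/n}.$$

The same holds for $\operatorname{Im}F$. Using a $1/4$-net of at most $9^n$ unit vectors, we find that $\{\|F\|>4\tau\}$ has measure at most $4\cdot9^ne^{-n\tau^2/4}$. Hence $\int_{\mathbb T}\|F\|^4\le C$.

Let $h$ be the outer function with $|h|=\min\{1,\kappa/\|F\|\}$ on $\mathbb T$ and $h(0)>0$. It is conjugate symmetric, and

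$$\int_{\mathbb T}|1-h|^2\le2(1-h(0))\le2\int_{\mathbb T}\log^+(\|F\|/\kappa)\le C/\kappa.$$

Since $\operatorname{tr}(FF^*)\le n\|F\|^2$, the Cauchy–Schwarz inequality gives $\langle hF,F\rangle\ge3n/4$ for a large absolute constant $\kappa$.

Let $E$ be a Fejér mean of $hF/\kappa$ of high order. Then $\|E\|\le1$ on $\overline{\mathbb D}$, so $Z=I+(\sin\theta)E$ belongs to $\mathscr Z_n(\theta)$. Its Taylor coefficients satisfy

$$m^{-1/2}\sum_{l=1}^m\operatorname{tr}\big(\Gamma_l\hat Z(3^l)\big)=\langle Z,F\rangle\ge c\,n\theta.\tag{19}$$

*Step 2: An energy estimate.* Realize $Z$ by one-ports $z_\nu\in\mathscr Z_1(\gamma)$. Put $f_\nu=\log z_\nu$, $\psi_\nu=\operatorname{Im}f_\nu$, and $w_\nu=z_\nu^{1/2}J_\nu^\top$, where $J_\nu$ is row $\nu$ of $J$. The functions $f_\nu$ and $w_\nu$ are analytic near $\overline{\mathbb D}$. By (4),

$$Z'=\sum_\nu f_\nu'w_\nu w_\nu^\top,\qquad\sum_\nu|w_\nu|^2\cos\psi_\nu=\operatorname{tr}\operatorname{Re}Z\le2n.\tag{20}$$

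Let $q(0)=q'(0)=0$ and $q''(\psi)=\sec\psi$. Since $q'$ has only logarithmic singularities at $\pm\pi/2$, we have $0\le q(\psi)\le C\psi^2$ for $|\psi|<\pi/2$. Drop the index $\nu$ and put $g=q(\psi)/\gamma^2$, so that $0\le g\le C$. As in the proof of Uchiyama's lemma [19],

$$\partial\bar\partial\big(|w|^2e^g\big)=e^g\big(|w'+w\,\partial g|^2+|w|^2\partial\bar\partial g\big)\ge\frac{|f'|^2|w|^2}{4\gamma^2\cos\psi}.$$

Green's formula reads $\int_{\mathbb D}\partial\bar\partial U\,d\mu=\int_{\mathbb T}U-U(0)$, where $d\mu=\frac2\pi\log\frac1{|\zeta|}\,dA$. Summing over $\nu$ and using (20), we obtain

$$\int_{\mathbb D}\sum_\nu\frac{|f_\nu'|^2|w_\nu|^2}{\cos\psi_\nu}\,d\mu\le C\gamma^2\int_{\mathbb T}\sum_\nu|w_\nu|^2\le\frac{C\gamma^2n}{\cos\gamma}.\tag{21}$$

*Step 3: The Taylor coefficients.* Let $\mathbb E_l$ denote the mean over $\zeta=re^{jt}$, with $t$ uniform and $r$ uniform in $[1-3^{-l},1-3^{-l-1}]$. Define

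$$a_l=9^{-l}\,\mathbb E_l\sum_\nu\frac{|f_\nu'|^2|w_\nu|^2}{\cos\psi_\nu},\qquad b_l=\mathbb E_l\sum_\nu\frac{|w_\nu^\top\Gamma_lw_\nu|^2}{|w_\nu|^2}\cos\psi_\nu,$$

where a term with $w_\nu=0$ is zero.

On this annulus, $r^{3^l-1}\ge1/e$. Cauchy's formula for $Z'$, (20), and the Cauchy–Schwarz inequality give

$$\big|\operatorname{tr}(\Gamma_l\hat Z(3^l))\big|\le e\sqrt{a_lb_l}.\tag{22}$$

On the same annulus, $\mu$ dominates $c\,9^{-l}\mathbb E_l$. Hence (21) yields

$$\sum_la_l\le C\gamma^2n/\cos\gamma.\tag{23}$$

*Step 4: The currents cannot follow the matrices $\Gamma_l$.* We claim that

$$\sum_{l=1}^mb_l\le4m+C_{n,\gamma}\sqrt m,\tag{24}$$

where $C_{n,\gamma}$ depends neither on $m$ nor on the realization.

Consider the analytic vectors $\omega_\nu=(w_\nu,e^{jf_\nu}w_\nu)$. The summand in $b_l$ equals $\mathcal E_l(\omega_\nu)$, where

$$\mathcal E_l(w,\tilde w)=\frac{|w^\top\Gamma_lw|^2}{|w|^2}\cos\log\frac{|w|}{|\tilde w|}.$$

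All the $\omega_\nu$ lie in the closed cone $e^{-\pi/2}|w|\le|\tilde w|\le e^{\pi/2}|w|$. The function $\mathcal E_l$ is homogeneous of degree two and smooth near every nonzero point of this cone. Therefore, on the cone,

$$|\mathcal E_l(\omega)-\mathcal E_l(\tilde\omega)|\le C_n(|\omega|+|\tilde\omega|)\,|\omega-\tilde\omega|.\tag{25}$$

Stack the $\omega_\nu$ into one vector $\Omega$, and write $\Omega_r(\zeta)=\Omega(r\zeta)$. By (20), $\|\Omega\|_{L^2}^2\le Cn/\cos\gamma$.

Divide $1,\dots,m$ into $m/L$ consecutive periods, and let period $i$ correspond to the radii $[\rho_i,\rho_{i+1}]$. For $r$ in this interval, Parseval's identity gives

$$\|\Omega_r-\Omega_{\rho_i}\|_{L^2}^2\le d_i^2:=\|\Omega_{\rho_{i+1}}\|_{L^2}^2-\|\Omega_{\rho_i}\|_{L^2}^2,\qquad\sum_id_i^2\le\|\Omega\|_{L^2}^2.$$

By (25), replacing $r$ with $\rho_i$ changes each $b_l$ in period $i$ by at most $2C_n\|\Omega\|_{L^2}d_i$. After this replacement, (18) and (20) bound the sum over the period by $L\cdot\frac2n\cdot2n=4L$. The total error is at most $2C_nL\|\Omega\|_{L^2}^2\sqrt{m/L}$, which proves (24).

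*Step 5: Conclusion.* Combining (19) and (22)–(24) gives

$$c\,n^2\theta^2\le\frac{\gamma^2n}{\cos\gamma}\Big(4+\frac{C_{n,\gamma}}{\sqrt m}\Big).$$

Let $m\to\infty$ and use $\gamma^2\le C(1-\cos\gamma)$. This yields $n\theta^2\le C(\sec\gamma-1)$. Letting $\gamma\to\Theta_n(\theta)$ proves (8). ∎

*Proof of the lower bound in Theorem VI.1.* We may fix $\gamma$ with $\Theta_{n,k}(\theta)<\gamma<\pi/2$. Every $Z\in\mathscr Z_n(\theta)$ is a connection of networks with at most $k$ ports and phase bound $\gamma$. Realizing each of them by Theorem V.1 gives $\Theta_n(\theta)\le C\sqrt k\,\gamma$; this inequality is trivial if its right-hand side is at least $\pi/2$. For $\sqrt n\,\theta\le1$, (9) gives $\Theta_n(\theta)\ge c\sqrt n\,\theta$. Hence $\gamma\ge c\sqrt{n/k}\,\theta$. ∎
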